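# Stability of locally competitive algorithms via a single quadratic identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Rozell, Johnson, Baraniuk and Olshausen (2008) analyzed the hard-thresholding locally competitive algorithm under the assumption that the active dictionary elements are linearly independent. They showed that it has finitely many equilibria, and that those with no node exactly on threshold are isolated and locally asymptotically stable. They also showed that it is input-output stable if the active set changes slowly enough. We derive all of these conclusions from a one-line identity for the norm weighted by $(I+\Phi^\top\Phi)^{-1}$, where $\Phi$ is the dictionary. The proof uses no switched-systems theory and removes the restriction on switching speed. The same identity gives a short proof of the known convergence theorem for convex energies that have a minimizer. A separate argument shows that, under hard thresholding, bounded inputs produce bounded states even without linear independence.

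## 1 Introduction

A *locally competitive algorithm* (LCA) computes a sparse code with a network of leaky integrators that inhibit one another through a threshold (Rozell et al., 2008). Because the network is meant to be built physically, its central theoretical guarantee is stability. For the hard-thresholding LCA (HLCA), this guarantee has a local part about equilibria and a global part about time-varying inputs. Both assume that the active dictionary elements are linearly independent.

The existing proof treats the HLCA as a collection of linear systems, one for each set of active nodes. It studies the spectrum of each system, estimates its matrix exponential, and joins the systems with an average dwell time theorem. The last step requires a limit on the switching speed, which has to be assumed.

We show that a single norm decreases under all of these linear systems. This one inequality yields finiteness, local stability away from the threshold, and input-output stability at any switching speed.

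The main result is Theorem 1, and its whole proof is in Sections 3.1 and 3.2 and Appendix B. Propositions 2 and 3 are supplements and are not used in that proof.

## 2 Background and related work

### 2.1 Locally competitive algorithms

Let $\Phi$ be an $N\times M$ matrix with unit-norm columns $\phi_m$, and put $G=\Phi^\top\Phi$. Fix $\tau,\lambda>0$. The internal state $u\in\mathbb R^M$ splits into the output $a=T(u)$, where $T$ acts on each coordinate, and the remainder $z=u-a$. For an input $s(t)$, the LCA is

$$\tau\dot u=\Phi^\top s-u-(G-I)a=\Phi^\top s-(z+Ga).\tag{1}$$

Inputs are locally integrable. A *trajectory* is a locally absolutely continuous function on $[0,\infty)$ that satisfies (1) almost everywhere. Differential inequalities are also meant almost everywhere, and $\|\cdot\|$ is the Euclidean norm or its operator norm.

For a fixed input, the network is associated with the energy

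$$E(a)=\tfrac12\|s-\Phi a\|^2+\lambda\sum_m C(a_m),$$

where the cost satisfies $\lambda C'(a_m)=z_m$. In the smooth case $\nabla E=-\tau\dot u$, so $\dot E=-\tau\sum_m T'(u_m)\dot u_m^2\le0$ for non-decreasing $T$. Rozell et al. adapted this calculation from Hopfield (1984). We will not need it.

The HLCA sets $a_m=u_m$ on the *active set* $\mathcal M=\{m:|u_m|\ge\lambda\}$ and $a_m=0$ elsewhere. If $S_{\mathcal M}$ is the coordinate projection onto $\mathcal M$, then (1) becomes

$$\tau\dot u=\Phi^\top s-B_{\mathcal M}u,\qquad B_{\mathcal M}=(I-S_{\mathcal M})+GS_{\mathcal M}.\tag{2}$$

We call $\mathcal M$ *independent* if $\{\phi_m\}_{m\in\mathcal M}$ is linearly independent. Independence of the active set is the "stability criterion" of Rozell et al.

### 2.2 Earlier analyses of LCAs

The stability theorem appears in Section 4.1 and Appendix D of Rozell et al. (2008). Its input-output part relies on Hespanha and Morse (1999).

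Balavoine et al. (2012) studied global convergence for continuous thresholds, a class that excludes the HLCA. Tang (2016) reported gaps in those arguments and proved convergence of the soft-thresholding LCA when $E$ has a unique minimizer. For convex costs, (1) is also an instance of the regularized Newton dynamics of Abbas et al. (2014) and Abbas and Attouch (2015), who prove convergence without uniqueness.

### 2.3 Other related work

Using one quadratic Lyapunov function for several linear systems is a standard strategy (Liberzon, 2003), and the work lies in finding the function. Weights of the form "identity plus problem matrix" occur in projection methods for linear variational inequalities (He, 1994). The closest results we know are the weighted contraction estimates of Centorrino et al. (2023) and Gokhale et al. (2026). We compare them with our argument in Appendix A.

## 3 A weighted norm for locally competitive algorithms

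### 3.1 The identity

Define

$$P=(I+G)^{-1},\qquad \langle x,y\rangle_P=\langle x,Py\rangle,\qquad \Lambda=1+\|G\|,$$

and let $\|\cdot\|_P$ be the corresponding norm. Since $G$ is positive semidefinite,

$$I/\Lambda\preceq P\preceq I,\qquad PG=I-P\succeq G/\Lambda.$$

For any vectors $a$ and $z$ we have $P(z+Ga)=Pz+(I-P)a$. In the inner product with $a+z$, the cross terms containing $P$ cancel:

$$\boxed{\ \langle a+z,\ z+Ga\rangle_P=\langle a,z\rangle+\langle z,Pz\rangle+\langle a,(I-P)a\rangle\ }\tag{3}$$

Consequently,

$$\langle a+z,\ z+Ga\rangle_P\ \ge\ \frac{\|z\|^2+\|\Phi a\|^2}{\Lambda}\qquad\text{whenever }\langle a,z\rangle\ge0.\tag{4}$$

### 3.2 Special case: Hard thresholding

Fix a nonempty collection $\mathcal F$ of independent sets, for example all of them. Let $\sigma$ be the largest number in $(0,1]$ such that $\|\Phi a\|^2\ge\sigma\|a\|^2$ for every $a$ supported in a member of $\mathcal F$. This number exists because $\mathcal F$ is finite. Put $c=\sigma/\Lambda$.

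Given $\mathcal M\in\mathcal F$ and any $x$, apply (4) to the orthogonal vectors $a=S_{\mathcal M}x$ and $z=x-a$. Since $\|z\|^2+\|\Phi a\|^2\ge\sigma\|x\|^2\ge\sigma\|x\|_P^2$, we obtain

$$\langle x,B_{\mathcal M}x\rangle_P\ \ge\ c\,\|x\|_P^2\qquad\text{for all }x\in\mathbb R^M,\ \mathcal M\in\mathcal F.\tag{5}$$

The norm in (5) does not depend on $\mathcal M$, so nothing is lost when the active set changes.

### 3.3 Special case: Soft thresholding and other convex costs

For a convex cost $C:\mathbb R\to\mathbb R$, let $T(u)$ be the minimizer of $\frac12(a-u)^2+\lambda C(a)$. Equivalently, $a=T(u)$ exactly when $u-a\in\lambda\,\partial C(a)$. The cost $C(a)=|a|$ gives the soft threshold.

Subgradients of a convex function are monotone. Any two states therefore satisfy

$$\langle a-a^*,\,z-z^*\rangle\ge0,\tag{6}$$

so (4) applies to their difference. It also follows that $\|a-a^*\|\le\|u-u^*\|$, so $T$ is Lipschitz.

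## 4 LCA system properties

### 4.1 Stability

**Theorem 1.** *The HLCA has the following properties.*

*Equilibrium points (fixed input).*

- **(a)** *Each independent set is the active set of at most one equilibrium. Hence only finitely many equilibria have independent active sets.*
- **(b)** *Any such equilibrium $u^*$ with $|u_m^*|\ne\lambda$ for all $m$ is isolated and locally exponentially stable.*
- **(c)** *For $s$ outside a finite union of affine hyperplanes, every equilibrium with an independent active set satisfies the condition in (b).*

*Input-output stability.*

- **(d)** *The subsystem $\tau\dot x=-B_{\mathcal M}x$ is asymptotically stable if and only if $\mathcal M$ is independent.*
- **(e)** *Every trajectory whose active sets lie in $\mathcal F$, however fast they change, satisfies*

$$\|u(t)\|\le K\left(e^{-\mu t/\tau}\|u(0)\|+\frac1\tau\int_0^t e^{-\mu(t-r)/\tau}\|s(r)\|\,dr\right)\tag{7}$$

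  *with $\mu=c$ and $K=\sqrt\Lambda$. The same bound holds for every $\mu\in(0,\sigma)$, with $K$ depending only on $\Phi$, $\mathcal F$ and $\mu$.*

Part (c) makes precise the "almost certainly" of the original statement.

To put (e) in its original form, take $0\le\omega<\sigma/\tau$ and choose $\mu<\sigma$ with $\delta=\mu/\tau-\omega>0$. Multiply (7) by $e^{\omega t}$ and use $\|f*g\|_{L^p}\le\|f\|_{L^1}\|g\|_{L^p}$. For all $t$ and all $1\le p\le\infty$, this gives

$$\big\|e^{\omega\,\cdot}u\big\|_{L^p(0,t)}\le\frac{K}{\tau\delta}\,\big\|e^{\omega\,\cdot}s\big\|_{L^p(0,t)}+K\,\big\|e^{-\delta\,\cdot}\big\|_{L^p(0,\infty)}\,\|u(0)\|.\tag{8}$$

The output obeys the same bound because $\|a\|\le\|u\|$.

Rozell et al. state the cases $p=2$ and $p=\infty$, for piecewise constant inputs and sufficiently long average dwell time. Their last term is printed with $\|s(0)\|$ in place of $\|u(0)\|$. That version fails if $s\equiv0$ and $u(0)\neq0$, and it follows from (8) if the network starts at rest.

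### 4.2 Sparsity and dependent active sets

The original steady-state sparsity result also follows from (5). Suppose that an equilibrium $u^*$ has an independent active set $\mathcal M$, and that $s=\Phi x$ with $x$ supported in $\mathcal M$. Then $B_{\mathcal M}x=Gx=\Phi^\top s=B_{\mathcal M}u^*$, so $u^*=x$ by (5). The coefficients are therefore exact, and no node outside the support of $x$ is active.

Rozell et al. also report that their simulations stayed stable when independence briefly failed. The following statement, proved in Appendix C, gives a reason.

**Proposition 2.** *If the input is bounded, then every HLCA trajectory is bounded, whatever its active sets.*

### 4.3 Convergence for convex costs

**Proposition 3.** *Let $C$ and $T$ be as in Section 3.3. Fix the input and suppose that $E$ has a minimizer, which is automatic for $C(a)=|a|$. Then every trajectory converges to an equilibrium, and $a(t)$ converges to a minimizer of $E$.*

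In particular, the soft-thresholding LCA solves basis pursuit de-noising. The proposition is known (Abbas et al., 2014; Abbas and Attouch, 2015). Appendix D derives it from (4).

## 5 Conclusions and future work

The stability theory of the HLCA reduces to the cancellation in (3). With independent active sets, that identity controls both the equilibria and the response to time-varying inputs, and no dwell time is needed.

Like the original theorem, Theorem 1 does not assert that every HLCA trajectory converges for a fixed input, and we leave that question aside. The bound obtained for Proposition 2 grows at least exponentially with $M$, and it would be useful to improve it for structured dictionaries.

## A Detailed comparison with closely related arguments

**The subsystem argument.** The shortest earlier route we know orders the active nodes first, as in Balavoine et al. (2012). Then $B_{\mathcal M}$ is block triangular, with the active Gram matrix and an identity matrix as diagonal blocks. Together with linear stability theory, this settles the equilibrium statements quickly. It gives no control across switches, so the input-output statement still needs the dwell time theorem and its extra hypothesis. Inequality (5) replaces both ingredients.

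The triangular form also shows that the matrices $-B_{\mathcal M}/\tau+\omega_0I$, $\mathcal M\in\mathcal F$, are all asymptotically stable exactly when $\omega_0<\sigma/\tau$. Thus (8) covers every weight allowed by the dwell time theorem quoted by Rozell et al.

**The need for a weight.** The original local argument bounds $\|e^{-tB_{\mathcal M}/\tau}x\|$ by $\|x\|$. This can fail, although a constant factor repairs that proof. For $\mathcal M=\{1\}$, take $x_1=1$ and $x_n=-G_{n1}/2$ for $n\ne1$. Then

$$\langle x,B_{\mathcal M}x\rangle=1-\tfrac14\sum_{n\ne1}G_{n1}^2,$$

which is negative if $\phi_1$ overlaps enough with the other elements.

**Contraction estimates.** Centorrino et al. (2023) treat symmetric synaptic matrices $W$ and activations with slopes in $[0,1]$, using a weight built from a matrix square root and a Schur complement argument. For an overcomplete dictionary, $W=I-G$ has largest eigenvalue $1$. Their Hopfield result then assumes that $W$ is invertible and gives contraction rate zero.

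Gokhale et al. (2026) express contraction through matrix inequalities. Our $P$ solves their Hopfield inequality (20) at rate zero with the identity as multiplier. What (3) adds is an explicit remainder, which is positive definite on a subsystem exactly when its active set is independent.

## B Stability of the HLCA

### B.1 Equilibrium points

Let $\mathcal M$ be independent, and use (5) with $\mathcal F=\{\mathcal M\}$.

**(a)** By (5), $B_{\mathcal M}$ is invertible. By (2), the only possible equilibrium with active set $\mathcal M$ is $u^*=B_{\mathcal M}^{-1}\Phi^\top s$.

**(b)** Since no coordinate of $u^*$ is on threshold, the active set equals $\mathcal M$ throughout some ball $\|u-u^*\|_P<\epsilon$. By (a), this ball contains no other equilibrium. Inside it, $x=u-u^*$ satisfies $\tau\dot x=-B_{\mathcal M}x$, so (5) gives

$$\tau\frac{d}{dt}\|x\|_P^2\le-2c\|x\|_P^2.\tag{9}$$

A trajectory that starts in the ball therefore stays there, and $\|x(t)\|_P\le e^{-ct/\tau}\|x(0)\|_P$.

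**(c)** Each coordinate of $B_{\mathcal M}^{-1}\Phi^\top s$ is linear in $s$. Since $\lambda\ne0$, it equals $\pm\lambda$ on at most two affine hyperplanes. There are finitely many coordinates and finitely many sets $\mathcal M$.

### B.2 Input-output stability

**(d)** If $\mathcal M$ is independent, then (9) holds for every solution of the subsystem. Otherwise, some $x\ne0$ supported in $\mathcal M$ has $\Phi x=0$. Then $B_{\mathcal M}x=0$, so every multiple of $x$ is a constant solution.

**(e)** Put $v=\|u\|_P$. Since $PGP=P-P^2\preceq P$, we have $\|\Phi Pu\|\le v$. By (2) and (5),

$$\tau v\dot v=\langle\Phi Pu,s\rangle-\langle u,B_{\mathcal M}u\rangle_P\le v\|s\|-cv^2.$$

Because $\dot v=0$ almost everywhere on $\{v=0\}$, it follows that

$$\tau\dot v\le-cv+\|s\|.\tag{10}$$

Multiply by $e^{ct/\tau}$, integrate, and use $v\le\|u\|\le\sqrt\Lambda\,v$. This gives (7) with $\mu=c$ and $K=\sqrt\Lambda$.

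### B.3 The full range of exponents

Input-output stability is now proved. This subsection only raises the exponent to an arbitrary $\mu\in(0,\sigma)$, using the fact that very small and very large states decay faster than (10) indicates.

Rescale time, and rescale $u,s,\lambda$ by a common factor, so that $\tau=1$ and $\lambda=\sqrt\Lambda$. This does not affect (7). Put $y=\|u\|$.

*Small states.* If $v<1$, then no node is active, so $B_{\mathcal M}=I$ and (10) holds with $1$ in place of $c$. Put $q=2/c$ and $g=v+v^q$. Using this improvement when $v<1$, and (10) together with $g\le2v^q$ when $v\ge1$, we get

$$\dot g\le-g+(1+qv^{q-1})\|s\|.\tag{11}$$

*Large states.* We have $\langle u,z+Ga\rangle=\|z\|^2+\|\Phi a\|^2+\langle z,Ga\rangle\ge\sigma y^2-\Lambda\lambda\sqrt M\,y$, since $\|z\|\le\lambda\sqrt M$. Hence

$$\dot y\le-\mu y+\sqrt\Lambda\,\|s\|\qquad\text{when }y\ge R:=\frac{\Lambda\lambda\sqrt M}{\sigma-\mu}.\tag{12}$$

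Let $k=1+R^{q-1}$ and $V=\min(g,ky)$, so that $v\le V\le ky$. Where $g\le ky$, we have $1+v^{q-1}\le k\sqrt\Lambda$ and $\dot V=\dot g$ almost everywhere, and we use (11). Where $g>ky$, we have $y\ge v>R$ and $\dot V=k\dot y$, and we use (12). In both cases,

$$\dot V\le-\mu V+qk\sqrt\Lambda\,\|s\|.$$

Integration gives (7) with $K=qk\Lambda$. This completes the proof of Theorem 1. ∎

The estimates also cover sliding solutions in the sense of Filippov. A sliding velocity is a convex combination of the velocities obtained by declaring some on-threshold nodes inactive. Each of these satisfies our inequalities, which are linear in the velocity.

## C Boundedness without independence

The following proof of Proposition 2 is in the spirit of the inductions on dimension in Block and Levin (1970) and Meshulam (1996).

For $J\subseteq\Omega=\{1,\dots,M\}$, let $\Pi_J$ be the orthogonal projection onto the vectors in $\ker\Phi$ supported in $J$. Put $d_J(x)=\|x-\Pi_Jx\|^2$.

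First, $d_\Omega(u(t))$ is bounded. Write (1) as $\tau\dot u=-Gu+h$, where $h=\Phi^\top s+(G-I)z$ is bounded because $|z_m|\le\lambda$. Let $\eta$ be the smallest positive eigenvalue of $G$. Then $w=u-\Pi_\Omega u$ satisfies $\tau\langle w,\dot w\rangle\le-\eta\|w\|^2+\|h\|\|w\|$, so $w$ is bounded. Fix $\rho\ge\lambda^2$ with $d_\Omega(u(t))\le\rho$ for all $t$.

For $m\in J$, the nonnegative quadratic forms $d_{J\setminus\{m\}}(x)$ and $d_J(x)+x_m^2$ have the same null space. There is therefore a $\kappa>0$ with $d_{J\setminus\{m\}}(x)\le\kappa\,(d_J(x)+x_m^2)$ for all $x$, $J$ and $m\in J$. Define

$$\gamma_J=\rho\,(2\kappa+2)^{M-|J|},\qquad F(u)=\max_J\big(\|\Pi_Ju\|^2+\gamma_J\big).$$

At a point of the trajectory, a maximizing $J$ minimizes $d_J-\gamma_J$. Comparison with $\Omega$ gives $d_J\le\gamma_J$. If some $m\in J$ had $|u_m|\le\lambda$, then

$$d_{J\setminus\{m\}}-\gamma_{J\setminus\{m\}}\le2\kappa\gamma_J-(2\kappa+2)\gamma_J<d_J-\gamma_J,$$

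a contradiction. So all nodes of $J$ are strictly above threshold, and they remain so at nearby times. At those times $\Pi_Jz=0$. Since also $\Pi_J\Phi^\top=0$, equation (1) gives $\Pi_J\dot u=0$.

Every term attaining the maximum is thus locally constant, and by continuity the other terms stay smaller nearby. Hence $F(u(t))$ is locally constant, and therefore constant. Finally,

$$\|u(t)\|^2\le\|\Pi_\Omega u(t)\|^2+\rho\le F(u(t))=F(u(0)).\qquad∎$$

## D Convergence for convex costs

A vector $a^*$ minimizes $E$ exactly when $z^*=\Phi^\top s-Ga^*$ satisfies $z_m^*\in\lambda\,\partial C(a_m^*)$ for all $m$, that is, when $T(a^*+z^*)=a^*$. The minimizers are therefore exactly the outputs of equilibria. In particular, an equilibrium exists.

For any equilibrium $u^*$, put $\tilde a=a-a^*$ and $\tilde z=z-z^*$. Then $\tau\dot u=-(\tilde z+G\tilde a)$, so (4) and (6) give

$$\frac\tau2\frac{d}{dt}\|u-u^*\|_P^2\le-\frac{\|\tilde z\|^2+\|\Phi\tilde a\|^2}{\Lambda}.\tag{13}$$

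Thus $u$ is bounded, and the right side of (13) is integrable on $[0,\infty)$. Choose times $t_j\to\infty$ along which the right side tends to zero and $u(t_j)$ tends to some $\bar u$. The vector field $-(\tilde z+G\tilde a)/\tau$ is continuous in $u$ and tends to zero along this sequence, so $\bar u$ is an equilibrium.

We finish with the standard argument of Opial (1967). By (13) with $u^*=\bar u$, the distance $\|u(t)-\bar u\|_P$ is non-increasing. It tends to zero along $t_j$, so $u(t)\to\bar u$. Hence $a(t)\to T(\bar u)$, which minimizes $E$. This proves Proposition 3. ∎
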